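\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\alg}{\textsc{CapCombine}\xspace}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Ctl}{\mathit{Ctl}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Resp}{\mathsf{Resp}}
\newcommand{\Trie}{\mathsf{Trie}}
\newcommand{\Append}{\mathsf{Append}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Under Ticket Order, Ignoring Later Arrivals\\
Can Cost a Functional Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrospective wait-free call pays only for its $\beta$ seniors, the calls
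with earlier tickets that are still active when it draws its own.
Che's universal construction pays for them one at a time.
Combining ought to do better: if $k$ operations can be applied together in
$c(k)$ steps, one expects a bound near $c(\beta)$.

For power and logarithmic $c$, we show that the worst case over such objects
is instead the \emph{functional square root} of $c$.
Batch cost $k^\gamma$, $0<\gamma\le1$, gives $\beta^{\sqrt\gamma}$.
Logarithmic batch cost gives the half-logarithm $h(\beta)$, where
$h(h(x))=\ln x$.
One object therefore takes $O(\log\kappa)$ steps at point contention $\kappa$
and has no polylogarithmic bound in ticket seniority.

The upper bounds use a nondestructive batch routine, a readable
fetch-and-increment counter, and unbounded read/write/CAS registers.
The lower bounds exclude any little-$o$ improvement that is independent of the
number of processes.
They hold for deterministic implementations that draw tickets by
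fetch-and-increment and reach the object's nodes by following pointers,
whatever other base objects they use.
\end{abstract}

\section{Introduction}

Combining is the usual cure for a cost that is linear in contention.
One process gathers the waiting requests and applies them together, often for
much less than their separate costs
\cite{Herlihy1993,ADT1995,HIST2010,FK2011}.

Retrospective wait-freedom invites this cure.
The property, introduced by Che \cite{Che2026}, bounds the steps of a call by a
function of its \emph{seniority} $\beta$, however many calls arrive later.
Che's \textsc{SeniorLock} and the universal construction \textsc{SeniorObj}
order calls by fetch-and-increment (FAI) tickets and take
$O((\beta+1)(T+1))$ steps for operations of cost $T$.
Suppose now that a batch of $k$ operations costs only $c(k)\ll kT$.
How far can the dependence on $\beta$ fall?

The obstacle is that a ticket is anonymous.
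A call may draw one and stall before revealing that it holds it.
Its bound is then fixed and small, while any number of later calls may gather
and start a large batch.
When the stalled call wakes, it cannot afford to finish that batch.
It must go around it, which wastes the work of everyone else.
A batch of cost $c(k)$ is safe only from calls whose own bound $f$ is at least
$c(k)$, so about $f^{-1}(c(k))$ calls can spoil it in turn.
The bound $f$ is thus constrained by its own inverse.

We solve this constraint for two families of batch costs
(Table~\ref{tab:results}).
In both, the optimal $f$ composed with itself has the order of $c$, after
scaling out $T$.

\begin{table}[h]
\centering
\caption{Steps per call, for large $\kappa$ and $\beta$, with unbounded
registers. The last column cannot be improved to little-$o$ for the object of
Section~\ref{sec:separation}, under the assumptions stated there.}
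\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Batch cost $c(k)$ & Point contention $\kappa$ & Ticket seniority $\beta$\\
\midrule
$T\lceil k^\gamma\rceil$, $0<\gamma\le1$
  & $O(T\kappa^\gamma)$ & $O(T\beta^{\sqrt\gamma})$\\
$\lceil\log_2(k+1)\rceil$
  & $O(\log\kappa)$ & $O(h(\beta))$, where $h\circ h=\ln$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We give \alg, a universal construction for objects with a nondestructive
batch routine.
It attains the last column of Table~\ref{tab:results} from a readable FAI
counter and unbounded read/write/CAS registers
(Sections~\ref{sec:algorithm}--\ref{sec:progress}).

\item We prove matching lower bounds for an explicit linked object.
They cover deterministic implementations that use FAI tickets and do not guess
pointers, with arbitrary further base objects.
For logarithmic batch cost, every bound $f$ that is independent of the number
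of processes satisfies $f(f(\beta))>\frac16\log_2\beta-1$
(Section~\ref{sec:separation}).

\item We locate the cause of the gap.
The exponent returns from $\sqrt\gamma$ to $\gamma$ if a call may be charged
for point contention, or if the ticket step also publishes the request
(Section~\ref{sec:ablation}).

\item When seniority is counted at a call's first step, and the primitives are
read, write, CAS, FAI and minimum update, the lower bounds need no assumption
about tickets (Section~\ref{sec:arrival}).
\end{enumerate}

\section{Model and batch semantics}\label{sec:model}

\paragraph{Processes.}
We consider $N$ deterministic processes that run one call at a time under an
arbitrary asynchronous schedule.
A step is an access to one atomic base object.
Local computation is free, and registers hold unbounded values.
All implementations are wait-free and linearizable \cite{HW1990}.
A call is \emph{active} between its invocation and its response.
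Its \emph{point contention} $\kappa$ is the largest number of calls active at
once during that interval.

\paragraph{Tickets.}
We use the instance of retrospective wait-freedom that \cite{Che2026} proves
for its own constructions.

\begin{definition}[Ticketed implementation]
An implementation is \emph{ticketed} if every call, at some point before it
returns, performs exactly one FAI on a common counter $\Next$.
This is its \emph{ticket step}.
The \emph{seniority} $\beta$ of a call is the number of calls that took their
ticket steps earlier and are active at its ticket step.
A \emph{retrospective bound} is a nondecreasing function
$f:\mathbb N\to\mathbb N$, independent of $N$, such that every call of
seniority $\beta$ takes at most $f(\beta)$ steps.
\end{definition}

A call may do anything before its ticket step, including announcing itself.
As in \cite{Che2026}, a call without a ticket is nobody's senior.
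We say that a call is \emph{older} than another if its ticket is smaller.

\paragraph{Batches.}
A state of the sequential object is referred to by a handle $q$.
A \emph{batch} is a finite nonempty set of descriptors $D=(t,op)$, where $t$
is a ticket.
Throughout, $c$ is a nondecreasing, unbounded function from positive integers
to positive integers.

\begin{definition}[Batch cost]\label{def:batch}
A deterministic sequential object has \emph{batch cost} $c$ if it provides two
routines, each taking at most $c(|B|)$ steps.
$\Run(q,B)$ returns a handle to the state reached by applying $B$ to $q$, in an
order determined by $q$ and $B$.
$\Resp(q,B,D)$ returns the response of $D\in B$ in that order.
Both are \emph{nondestructive}: they write only to memory that they allocate.
\end{definition}

For example, a cursor in a static level-linked search tree can be advanced $k$
places with $O(\log(k+1))$ reads.
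We study the costs
\[
  c_\gamma(k)=T\lceil k^\gamma\rceil\quad(0<\gamma\le1,\ T\ge1),
  \qquad
  c_{\log}(k)=\lceil\log_2(k+1)\rceil .
\]
Hidden constants may depend on $\gamma$, but not on $T$ or $N$.

\paragraph{The half-logarithm.}
Define $g$ on $[0,\infty)$ by
\[
  g(x)=x+\tfrac12\ \ (x\le\tfrac12),\qquad
  g(x)=e^{x-1/2}\ \ (\tfrac12\le x\le1),\qquad
  g(x)=e^{g(\ln x)}\ \ (x\ge1),
\]
and let $h=g^{-1}$.
This is a standard piecewise half-exponential.
Appendix~\ref{app:half} verifies the following facts.

\begin{lemma}[Half-logarithm]\label{lem:half}
The function $g$ is increasing and $g(g(x))=e^x$.
For $x\ge1$, $h(h(x))=\ln x$ and $h(x)=g(\ln x)\ge\ln x$.
For all large $x$, $h(2x)\le2h(x)$ and $x^2g(x/2)\le g(x)$.
\end{lemma}

\section{From combining to two caps}\label{sec:design}

This section motivates the algorithm; the proofs do not depend on it.

\paragraph{What a call can afford once.}
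A call with bound $f(\beta)$ can help one batch of about that cost.
Let $K$ be the corresponding batch size.
A call that appears and finds a larger batch in progress must abandon that
batch.
It should tolerate any smaller one, because abandonment hurts all who wait.

\paragraph{What a call can afford repeatedly.}
The same call cannot keep helping batches of size $K$.
Many older calls may still be hidden, and each may force an abandonment.
The call needs a smaller size $k$ that balances the work lost to abandonments
against the cost $\beta\,c(k)/k$ of serving its seniors.

\paragraph{Switching between the two.}
If calls always insisted on their smaller sizes, seniors that wake one by one
would force a long series of small batches.
We therefore let a call accept size $K$ until it has seen one abandonment, and
size $k$ afterward.
Each small batch can then be charged to one of the few calls that are able to
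cause abandonments, or to the progress it makes.

\section{The \alg algorithm}\label{sec:algorithm}

The parameters are two nondecreasing sequences of positive integers $k_j$ and
$K_j$, $j\ge0$, with $k_j\le K_j$ and $K_j\ge2^j$.

\paragraph{Base objects.}
The readable counter $\Next$ starts at $0$.
The registers $\Out[0],\Out[1],\dots$ start at $\bot$.
Requests are published through a binary tree of registers that hold sets,
initially empty.
The tree has an internal root $\Root$, and its leaf number $s\ge1$ has depth
$O(\log(s+1))$ \cite{BY1976}.
Finally, a CAS register $\Ctl$ holds:
\begin{itemize}[leftmargin=1.5em]
\item a version number, the current handle $q$, and a log of pairs $(q',B')$;
the calls in the log, and their tickets, are \emph{served};
\item a \emph{class} and a \emph{slot} for each \emph{registered} ticket;
\item a set $W$ of \emph{waiting} descriptors, each \emph{patient} or
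\emph{impatient};
\item the number $\mathit{id}$ of the latest \emph{attempt} and, if that
attempt is still \emph{current}, its batch $B$.
\end{itemize}
Initially $q$ is the initial state, both numbers are $0$, and the rest is
empty.
The \emph{cap} of a waiting call of class $j$ is $K_j$ if it is patient and
$k_j$ otherwise.

\paragraph{The transition.}
The local function $\mathsf{Advance}(S,A,x,o)$ increments the version number of
$S$ and applies five rules in order.
\begin{enumerate}[leftmargin=2em]
\item \emph{Commit.}
If an attempt is current and $o\ne\bot$, log $(q,B)$, set $q\gets o$, remove
$B$ from $W$, and end the attempt.
\item \emph{Register.}
For each unregistered ticket $t<x$, in increasing order, let $r$ be the number
of unserved tickets that are at most $t$.
Give $t$ the class $\lceil\log_2r\rceil$ and the least positive slot not held
by another unserved ticket.
\item \emph{Admit.}
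Add each unserved descriptor of $A\setminus W$ to $W$, as patient.
\item \emph{Abandon.}
If an attempt is current and some cap in $W$ is less than $|B|$, end the
attempt and make every call in $W$ impatient.
\item \emph{Propose.}
If no attempt is current and $W\ne\varnothing$, let $s$ be the least cap in
$W$.
Increment $\mathit{id}$ and start an attempt whose batch is the
$\min(s,|W|)$ oldest calls of $W$.
\end{enumerate}
Algorithm~\ref{alg:main} lists the code.
When we speak of a rule being applied, we mean its application in a transition
that is installed in $\Ctl$.

\begin{algorithm}[t]
\caption{\alg.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Invoke}{$op$}
  \State $t\gets\Next.\mathsf{FAI}()$;\quad $D\gets(t,op)$
  \State $S\gets\textsc{Sync}()$\label{line:first}
  \State write $\{D\}$ to the leaf whose number is the slot of $t$ in $S$
  \For{each proper ancestor $v$ of that leaf, bottom-up, twice in a row}
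    \State $X\gets v.\mathsf{Read}()$;\quad read the children of $v$ into
           $X_1,X_2$
    \State $v.\mathsf{CAS}(X,X\cup X_1\cup X_2)$
  \EndFor
  \State $S\gets\textsc{Sync}()$\label{line:second}
  \While{$D$ is not served in $S$}
    \State $\Out[S.\mathit{id}].\mathsf{Write}(\Run(S.q,S.B))$
    \State $S\gets\textsc{Sync}()$
  \EndWhile
  \State \Return $\Resp(q',B',D)$ for the log entry $(q',B')$ of $S$ with
         $D\in B'$
\EndProcedure
\Statex
\Procedure{Sync}{}
  \For{two iterations}
    \State $S\gets\Ctl.\mathsf{Read}()$;\quad
           $A\gets\Root.\mathsf{Read}()$
    \State $x\gets\Next.\mathsf{Read}()$;\quad
           $o\gets\Out[S.\mathit{id}].\mathsf{Read}()$
    \State $\Ctl.\mathsf{CAS}(S,\mathsf{Advance}(S,A,x,o))$
  \EndFor
  \State \Return $\Ctl.\mathsf{Read}()$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Since $\Next$ is read after $\Root$, every descriptor in $A$ has a ticket below
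$x$.
It therefore has a class by the time it is admitted.

\section{Safety}\label{sec:safety}

A \emph{refresh} of a register reads it, reads other objects, and attempts a
CAS from the value first read.
The first lemma is the familiar double-refresh argument
\cite{ADT1995,Jayanti2002}.

\begin{lemma}[Double refresh]\label{lem:refresh}
When a process refreshes $\Ctl$ or an internal tree node twice in a row, some
refresh of that register with a successful CAS lies entirely within the two.
\end{lemma}

\begin{proof}
Versions increase and sets grow, so the register never returns to a value that
it has left.
Suppose both CAS steps fail.
The value $X$ read by the second refresh was then installed after the first
read, and was replaced before the second CAS.
The refresh that replaced $X$ began by reading $X$.
\end{proof}

\begin{lemma}[Classes]\label{lem:class}
Let a call have ticket $t$, class $j$, and seniority $\beta$.
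Then $2^j<2(\beta+1)$, and its slot is at most $2^j$.
From its registration on, at most $2^j$ tickets up to $t$ are unserved.
\end{lemma}

\begin{proof}
Registration follows the ticket step, and a call returns only after it is
served.
Each of the $r-1$ older tickets counted at registration therefore belongs to a
senior, so $r\le\beta+1$.
Those tickets hold $r-1$ slots, and $r\le2^j<2r$.
A served ticket stays served.
\end{proof}

\begin{lemma}[Attempts]\label{lem:attempt}
In every value of $\Ctl$ with $W\ne\varnothing$, an attempt is current,
$B\subseteq W$, and $|B|$ is at most every cap in $W$.
Every abandonment is caused by a patient call admitted in the same transition.
\end{lemma}

\begin{proof}
A proposal establishes the invariant.
While an attempt is current, no call leaves $W$ and no cap changes.
Only a newly admitted call can violate the invariant, and then rules 4 and 5
restore it.
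\end{proof}

\begin{lemma}[Entry and iterations]\label{lem:entry}
A call of class $i$ completes line~\ref{line:second} in $O(i+1)$ steps and is
then waiting or served.
Its loop iterations run distinct attempts, each of which is current at some
time when the call is waiting.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:refresh}, the ticket is registered after
line~\ref{line:first}.
A slot is reassigned only after its holder is served, and hence after that
holder has written the leaf.
So $\{D\}$ stays in its leaf until $D$ is served.
Applying Lemma~\ref{lem:refresh} at each of the $O(i+1)$ ancestors shows that
$D$ reaches $\Root$.
One more application shows that $D$ has been admitted after
line~\ref{line:second}.

In a loop iteration, $D$ is waiting in $S$, so $S$ has a current attempt.
After the write to $\Out$, some successful refresh of $\Ctl$ lies within the
next \textsc{Sync}.
It commits that attempt unless the attempt has already ended.
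\end{proof}

\begin{theorem}[Safety]\label{thm:safety}
\alg is linearizable.
\end{theorem}

\begin{proof}
The handle $q$ and batch $B$ are fixed while an attempt is current, and only
results of $\Run(q,B)$ are written to its $\Out$ register.
Linearize the calls of $B$ at the CAS that commits it, in the order used by
$\Run$.
A served call is never admitted again, so each call is linearized at most once.
This happens after its ticket step and before its response, and $\Resp$ returns
the response that it has in this order.
\end{proof}

\section{Progress by charging attempts}\label{sec:progress}

Fix a finite execution and a call $D$ of class $i$ that has been admitted.
Put
\[
  H_i=\min\{2^j:K_j\ge k_i\},
  \qquad
  \eta(k)=\sup_{k'\ge k}c(k')/k'.
\]
A call of class $j$ is \emph{small} if $K_j<k_i$.

The \emph{first attempt} of $D$ is the one that is current in the first value
of $\Ctl$ in which $D$ waits.
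The \emph{period} of $D$ lasts from the end of that attempt until $D$ is served
or the execution ends; it may be empty.
Every attempt proposed in the period is proposed while $D$ waits.
If it omits $D$, then it contains only calls older than $D$, and its size
equals the least cap in $W$ at its proposal.

Let $U$ be the set of all tickets, including future ones, that are unserved at
the start of the period.

\begin{lemma}[Few calls of low class]\label{lem:few}
Consider the calls of class at most $j$ that wait during the period.
Those no younger than $D$ are among the first $2^j$ elements of $U$, and there
are at most $2^j$ others.
In particular, at most $H_i$ small calls wait during the period.
\end{lemma}

\begin{proof}
Let $t$ be the ticket of such a call and $t_D$ the ticket of $D$.
If $t\le t_D$, then $t$ was registered before the period, when every element of
$U$ was unserved.
By Lemma~\ref{lem:class}, at most $2^j$ elements of $U$ are at most $t$.

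If $t>t_D$, then no element of $U\cap[t_D,t]$ is served before $D$, while $t$
is registered before $D$ is served.
Hence $|U\cap[t_D,t]|\le2^j$, which holds for at most $2^j$ tickets
$t\in U$ above $t_D$.

If $j$ is the largest small class, then $2^{j+1}=H_i$.
\end{proof}

\begin{lemma}[Abandonments]\label{lem:abandon}
At most $H_i+1$ attempts proposed in the period are abandoned.
All but the earliest have size at most $k_i$.
\end{lemma}

\begin{proof}
After the earliest, $D$ is impatient, so later attempts have size at most
$k_i$.
By Lemma~\ref{lem:attempt}, abandoning such an attempt requires the admission
of a small call.
Each call is admitted once.
Apply Lemma~\ref{lem:few}.
\end{proof}

A \emph{short commit} is an attempt that is proposed in the period, omits $D$,
has size less than $k_i$, and commits.
For each short commit, fix a call whose cap was least at the proposal, and call
it the \emph{limiter}.
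We classify the limiter as patient or impatient at that time.

\begin{lemma}[Patient limiters]\label{lem:patient}
At most $H_i$ short commits have a patient limiter.
\end{lemma}

\begin{proof}
If the limiter has class $j$, the batch has size $K_j<k_i$, so the limiter is
small.
As $K_j\ge2^j$, Lemma~\ref{lem:class} places the limiter in the batch.
Distinct commits thus have distinct limiters, and Lemma~\ref{lem:few} applies.
\end{proof}

\begin{lemma}[Impatient limiters]\label{lem:impatient}
An impatient limiter has class $j<i$.
For each such $j$, at most $H_i+2+2^{j+1}/k_j$ short commits have an impatient
limiter of class $j$.
\end{lemma}

\begin{proof}
These commits have size $k_j<k_i$, so $j<i$.

First consider those that leave no impatient call of class $j$ waiting.
Only an abandonment creates impatient calls, so one occurs between any two of
these commits.
By Lemma~\ref{lem:abandon}, they number at most $H_i+2$.

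Each remaining commit leaves some impatient call $E$ of class $j$ waiting.
No abandonment occurred during the attempt, so $E$ was already waiting at the
proposal, and the whole batch is older than $E$.
If $E$ is older than $D$, the batch lies among the first $2^j$ elements of $U$
by Lemma~\ref{lem:few}.
All commits of this kind together serve at most $2^j$ calls.
If $E$ is younger than $D$, then by Lemma~\ref{lem:class} fewer than $2^j$
calls older than $D$ are unserved at the proposal.
From the earliest such proposal on, commits that omit $D$ serve fewer than
$2^j$ calls.
The remaining commits thus serve at most $2^{j+1}$ calls, $k_j$ at a time.
\end{proof}

\begin{table}[t]
\caption{Steps that a call $D$ of class $i$ spends in $\Run$ and $\Resp$.}
\label{tab:charges}
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
Work & Total cost & Reason\\
\midrule
First attempt, last attempt, earliest abandoned attempt of the period, and
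response
  & $4c(K_i)$ & Lemma~\ref{lem:attempt}\\
Other abandoned attempts & $H_i\,c(k_i)$ & Lemma~\ref{lem:abandon}\\
Other commits of size at least $k_i$ & $2^i\eta(k_i)$ & Lemma~\ref{lem:class}\\
Short commits, patient limiter & $H_i\,c(k_i)$ & Lemma~\ref{lem:patient}\\
Short commits, impatient limiter of class $j<i$
  & $(H_i+2)c(k_j)+2^{j+1}\eta(k_j)$ & Lemma~\ref{lem:impatient}\\
\bottomrule
\end{tabularx}
\end{table}

\begin{theorem}[Step bound]\label{thm:steps}
On an object with batch cost $c$, a call of class $i$ in \alg takes
\[
  O\Bigl(i+1+c(K_i)+H_i\sum_{j\le i}c(k_j)+\sum_{j\le i}2^j\eta(k_j)\Bigr)
\]
steps under every schedule.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:entry}, the call spends $O(i+1)$ steps on entry.
It then spends at most $c(|B|)+O(1)=O(c(|B|))$ steps on each attempt that is
current while it waits, and makes one call to $\Resp$.
All these batches have size at most $K_i$.
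Apart from the first and the last, each attempt is proposed in the period and
is either abandoned or committed without $D$.
The committed ones serve calls older than $D$, fewer than $2^i$ in total.
Those of size at least $k_i$ cost at most $\eta(k_i)$ per call served.
Table~\ref{tab:charges} therefore covers all the work.
The sum does not depend on the length of the execution, so the call also
terminates.
\end{proof}

\subsection{Power and logarithmic costs}

\begin{corollary}[Power cost]\label{cor:power}
Every object with batch cost $c_\gamma$ has a ticketed implementation, from a
readable FAI counter and unbounded read/write/CAS registers, with retrospective
bound $O(T(\beta+1)^{\sqrt\gamma})$.
\end{corollary}

\begin{proof}
Let $\rho=\sqrt\gamma$, $K_j=\lceil2^{j/\rho}\rceil$, and
$k_j=\lceil2^{j/(1+\rho)}\rceil$.
Then $c(K_i)=O(T2^{i\rho})$.
Next,
\[
  H_i=O\bigl(2^{i\rho/(1+\rho)}\bigr),\qquad
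  \sum_{j\le i}c(k_j)=O\bigl(T2^{i\rho^2/(1+\rho)}\bigr),
\]
and the product is $O(T2^{i\rho})$.
Finally, $\eta(k)\le2Tk^{\rho^2-1}$, so
$2^j\eta(k_j)\le2T2^{j-j(1-\rho)}=2T2^{j\rho}$.
Theorem~\ref{thm:steps} gives $O(T2^{i\rho})$, and $2^i<2(\beta+1)$.
\end{proof}

\begin{corollary}[Logarithmic cost]\label{cor:log}
Every object with batch cost $c_{\log}$ has a ticketed implementation from the
same base objects with retrospective bound $O(h(\beta+1))$.
\end{corollary}

\begin{proof}
Let $k_j=2^j$ and $K_j=2^{\lceil4h(2^j)\rceil}$; then $K_j\ge2^j$ because
$h(x)\ge\ln x$.
We have $c(K_i)=O(h(2^i))$, and both sums in Theorem~\ref{thm:steps} are
$O((i+1)^2)$.
Since $2^j\ge g(i/4)$ implies $K_j\ge k_i$, we have $H_i=O(g(i/4))$.
Put $y=i\ln2$, so that $i/4\le y/2$.
For large $i$, Lemma~\ref{lem:half} gives
\[
  (i+1)^2g(i/4)=O\bigl(y^2g(y/2)\bigr)=O(g(y))=O(h(2^i))=O(h(\beta+1)).
  \qedhere
\]
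\end{proof}

\section{Ablations: caps and anonymous tickets}\label{sec:ablation}

The square root disappears if we give up retrospection, or if a ticket cannot
be held in secret.

\begin{proposition}[No caps]\label{prop:point}
With all caps infinite, a call of \alg with point contention $\kappa$ takes
$O(c(\kappa)+\log(\kappa+1))$ steps.
\end{proposition}

\begin{proof}
No attempt is abandoned, and every proposal takes all of $W$.
A call is therefore served by its first attempt or the next.
Each batch consists of calls that wait at the same time as it, so has size at
most $\kappa$.
Entry takes $O(\log(\beta+2))$ steps, and $\beta<\kappa$.
\end{proof}

A \emph{named ticket} object holds a list.
Its ticket operation appends the caller's request and returns its index, and a
read returns the list.
The wide fetch-and-add of \cite{FK2011} similarly announces a request in one
step.

\begin{proposition}[Named tickets]\label{prop:named}
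With a named ticket object in place of $\Next$, objects with batch cost
$c_\gamma$ have retrospective bound $O(T(\beta+1)^\gamma)$, and objects with
batch cost $c_{\log}$ have retrospective bound $O(\log^2(\beta+2))$.
\end{proposition}

\begin{proof}
Drop the tree, obtain $A$ and $x$ from one read of the list, and set
$k_j=K_j=2^j$.
Each ticket is now admitted when it is registered, so $W$ is an initial segment
of the unserved tickets.
A call admitted during an attempt counts all of $B$ at registration, so its cap
exceeds $|B|$.
Hence nothing is abandoned.

Let $D$ have class $i$, and let $j\le i$ be the least class in $W$ at a
proposal in its period.
By Lemma~\ref{lem:class}, the batch contains every waiting call of class $j$.
If it omits $D$, these calls are all older than $D$.
No call older than $D$ is admitted after $D$, so $j$ strictly increases along
the batches that omit $D$.
The call takes $O(\sum_{j\le i}c(2^j))$ steps.
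\end{proof}

\section{A separation from point contention}\label{sec:separation}

\subsection{The object}

Let $G_c$ be the following read-only linked structure.
It has one node, called a \emph{position}, for each finite word over the
positive integers.
Its root is the empty word.
For each word $z$ and nonempty word $u$, it has a directed path of $c(|u|)$
edges from $z$ to $zu$, whose interior nodes belong to no other such path.
We call this path a \emph{shortcut} with \emph{target} $zu$.
Each edge is a pointer field of its tail, and a \emph{pointer read} is a step
that reads one field.

The state of $\Trie_c$ is a position $z$, initially the root.
The operation $\Append(a)$ moves to $za$ and returns that position.
Both $\Run$ and $\Resp$ follow one shortcut, so $\Trie_c$ has batch cost $c$.
It models a batch routine about which nothing else is known: work done for one
batch from one state is of no use for another.

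A node is \emph{known} if it is the root or some pointer read, by any process,
has returned it.
An implementation is \emph{pointer-respecting} if, in every execution, it reads
fields only of known nodes and returns only known positions.
It may cache pointers, share partial work, and speculate on many batches at
once.
Its other base objects may have any deterministic type and any size.
We count only pointer reads.
On $\Trie_c$, all the implementations above are pointer-respecting.

Let
\[
  \mu(x)=\max\{n_1+\dots+n_r:\ r\ge0,\ c(n_1)+\dots+c(n_r)\le x\}.
\]
This is finite.
Consecutive shortcuts with at most $x$ edges in total add at most $\mu(x)$
letters.

\subsection{Rounds and trails}

A \emph{round} of a set of calls has two phases.
First, each call that has not returned runs alone until it returns or is about
to make a pointer read.
Wait-freedom makes this finite.
Second, all these pending pointer reads are performed.

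The \emph{trail} of the root is empty.
The trail of another known node ends with the first read that returned it,
preceded by the trail of the node whose field was read.

\begin{lemma}[Trails]\label{lem:trail}
The reads of a trail occur in order, at most one in each round.
The trail of a position $z$ follows a sequence of whole shortcuts whose targets
are prefixes of $z$.
\end{lemma}

\begin{proof}
A node is known before its fields are read, which gives the order.
Any read in the second phase of a round could have been scheduled first, so its
node was known before that phase.
The preceding read of the trail is therefore not in the same round.
The last claim holds for every path from the root to $z$ in $G_c$.
\end{proof}

\subsection{The trade-off}

\begin{theorem}[Seniority trade-off]\label{thm:lower}
For all integers $J,F\ge1$ there is $N_0=N_0(c,J,F)$ with the following
property.
Consider a deterministic, pointer-respecting, ticketed implementation of
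$\Trie_c$ for $N\ge N_0$ processes.
Suppose that every call of seniority less than $J$ makes at most $F$ pointer
reads.
Then, in some execution, a call of seniority at most
\[
  \beta^*=J\,(\mu(3F)+1)
\]
makes at least $JF$ pointer reads.
If the ticket step is the first step of every call, the execution can be chosen
to have point contention at most $\beta^*+1$.
\end{theorem}

\begin{proof}
Put $n=J\mu(3F)+1$ and $L=\mu((2J+3)F)$.
Process $a\in\{1,\dots,N\}$ makes the single call $\Append(a)$, and we identify
the call with the letter $a$.
A read of the first edge of a shortcut \emph{opens} it.
A shortcut is \emph{near} if its target has length at most $L$.

\emph{Prelude.}
Run all $N$ calls in rounds, but stop each call when it is about to take its
ticket step.
No call makes more than $F$ pointer reads here, because it could continue alone
and obtain seniority $0$.
So all calls stop after at most $F$ rounds that contain reads.
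They have opened at most $NF$ shortcuts.
By averaging, some call $a^*$ occurs in the targets of at most $FL$ of the near
ones.
Run $a^*$ alone until it returns a position $z^*$.

From now on, a letter is \emph{marked} once we have selected its call, or once
it occurs in
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the word $z^*$;
\item the target of a near shortcut opened in the prelude, if that target
contains $a^*$; or
\item the target of a near shortcut opened after the prelude.
\end{enumerate}

\emph{Schedule.}
Select an unmarked call $a_0$ and run it alone until it returns $z_0$.
Call this segment $Y_0$.
Next perform $J$ ticket steps, leaving open which stopped calls perform them.
Then select $n$ unmarked calls, the \emph{juniors}, and let them take their
ticket steps.
For $j=1,\dots,J$, add two segments:
\begin{itemize}[leftmargin=2.5em]
\item[$X_j$:] Run $F$ rounds of the juniors.
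\item[$Y_j$:] Select a call $a_j$ that is unmarked now, and declare that it
performed the $j$th open ticket step.
Run it alone until it returns $z_j$.
\end{itemize}

The delayed choice is legitimate.
Every unselected call is about to apply FAI to $\Next$.
The effect of that step on memory does not depend on who takes it, and $a_j$
takes no further step before $Y_j$.
Every prefix of the construction is therefore a real execution, under any
assignment of distinct unselected calls to the steps still open.

The calls $a^*$ and $a_0$ have seniority $0$, and $a_j$ has seniority $j-1$ for
$j\ge1$.
Each makes at most $F$ pointer reads.
By Lemma~\ref{lem:trail}, every trail has at most $(2J+3)F$ reads, so every
known position has length at most $L$.
At most $R=(J+2)F+JFn$ pointer reads follow the prelude.
Hence at most
\[
  M=(J+n+2)+L+FL^2+RL
\]
letters are ever marked.
With $N_0=M+J+1$, every selection is possible.

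\emph{Earlier work does not mention a new senior.}
By linearizability, all returned positions are prefixes of the longest one,
$V$.
Each ends in the letter of its caller.
We claim that, at any time after $a^*$ returns,
\begin{equation}\label{eq:marked}
\text{if an opened shortcut has a prefix of $V$ as target, all letters of that
target are marked.}
\end{equation}
Such a shortcut is near, since $|V|\le L$.
If it was opened after the prelude, (iii) applies.
Otherwise, its target and $z^*$ are both prefixes of $V$.
The target is then a prefix of $z^*$ or contains $a^*$, and (i) or (ii)
applies.

\emph{Each stage adds few letters.}
Let $\ell_j$ be the length of the longest prefix of $V$ that is known at the
end of $Y_j$.
Then $\ell_j\ge|z_j|$ and $\ell_J=|V|$.
We show that
\begin{equation}\label{eq:growth}
  \ell_j\le\ell_{j-1}+\mu(3F)\qquad(1\le j\le J).
\end{equation}
Suppose $\ell_j>\ell_{j-1}$.
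On the trail of the prefix of length $\ell_j$, take the first shortcut whose
target is longer than $\ell_{j-1}$.
This target extends $z_{j-1}$, so it contains $a_{j-1}$.
That letter was unmarked when selected at the start of $Y_{j-1}$.
By~\eqref{eq:marked}, the shortcut had not been opened by then.
So the trail, from the first edge of this shortcut on, lies in $Y_{j-1}$,
$X_j$, and $Y_j$.
Each of these segments contributes at most $F$ reads to it.
This part of the trail starts at a position of length at most $\ell_{j-1}$ and
adds at most $\mu(3F)$ letters, which proves~\eqref{eq:growth}.

\emph{A junior is left over.}
The prefix of $V$ of length $\ell_0$ is the target of a shortcut opened by the
end of $Y_0$.
By~\eqref{eq:marked}, it contains no junior.
By~\eqref{eq:growth}, $V$ contains at most $J\mu(3F)<n$ juniors.
Some junior has therefore not returned.
It made a pointer read in each of the $JF$ rounds, and its seniority is at most
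$J+n-1=\beta^*$.

If ticket steps come first, the prelude has no steps.
Invoke each selected call just before its ticket step, and no other call.
At most $J+n=\beta^*+1$ calls are then active at once.
\end{proof}

The last assertion shows that the gap is a real slowdown.
At that point contention, every call of Proposition~\ref{prop:point} finishes
in $O(c(\beta^*+1)+\log(\beta^*+2))$ steps.

\subsection{The square root}

Let $f$ be a retrospective bound, on steps or only on pointer reads, that is
met for every $N$ by a deterministic, pointer-respecting, ticketed
implementation of $\Trie_c$.
A call that runs alone needs a pointer read, so $f\ge1$.
Theorem~\ref{thm:lower} says that, for integers $J,F\ge1$,
\begin{equation}\label{eq:functional}
  f(J)\le F\quad\Longrightarrow\quad f\bigl(J(\mu(3F)+1)\bigr)\ge JF .
\end{equation}

\begin{corollary}[Power cost]\label{cor:power-lower}
For $c=c_\gamma$ and $\rho=\sqrt\gamma$, every such $f$ satisfies
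$f(\beta)\ge T\beta^{\rho}/(2\cdot6^{1/\rho})$ for infinitely many $\beta$.
In particular, $f$ is not $o(\beta^{\sqrt\gamma})$.
\end{corollary}

\begin{proof}
Since $(\sum n_i)^\gamma\le\sum n_i^\gamma$, we have
$\mu(x)\le(x/T)^{1/\gamma}$.
Fix $J$ and put $F=T\lceil J^\rho\rceil\le2TJ^\rho$.
If $f(J)>F$, the inequality holds at $\beta=J$.
Otherwise let $\beta=J(\mu(3F)+1)$, so that
$J\le\beta\le2\cdot6^{1/\gamma}J^{1+1/\rho}$.
Then $\beta^\rho\le2\cdot6^{1/\rho}J^{1+\rho}$, while
$f(\beta)\ge TJ^{1+\rho}$ by~\eqref{eq:functional}.
\end{proof}

\begin{corollary}[Logarithmic cost]\label{cor:log-lower}
For $c=c_{\log}$, every such $f$ satisfies
\[
  f(f(\beta))>\tfrac16\log_2\beta-1\qquad\text{for all }\beta\ge1 .
\]
In particular, $f$ is neither $o(h)$ nor polylogarithmic.
\end{corollary}

\begin{proof}
Since $1+\sum n_i\le\prod(n_i+1)$, we have $\mu(x)+1\le2^x$.
By~\eqref{eq:functional}, $f(J)\le F$ implies $f(J8^F)\ge JF$.
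Taking $J=1$ gives $f(8^F)\ge F$ for $F\ge f(1)$, and monotonicity gives the
same for smaller $F\ge0$.
Thus $f(x)>\frac13\log_2x-1$ for all $x\ge1$.
This proves the inequality when $f(\beta)\ge\sqrt\beta$.

Otherwise take $J=f(\beta)$ and $F=f(J)+1\ge2$.
Then $f(J8^F)\ge2J>f(\beta)$, so $J8^F>\beta$ and $8^F>\sqrt\beta$.
This is the inequality again.

We have seen that $f$ tends to infinity.
If $f=o(h)$, then $f(f(\beta))=o(h(h(\beta)))=o(\ln\beta)$.
If $f$ is polylogarithmic, then $f(f(\beta))=(\log\log\beta)^{O(1)}$.
Both contradict the inequality.
\end{proof}

These match Corollaries~\ref{cor:power} and~\ref{cor:log}.
By Proposition~\ref{prop:point}, the same objects take $O(T\kappa^\gamma)$ and
$O(\log(\kappa+1))$ steps at point contention $\kappa$.

\subsection{Seniority at arrival}\label{sec:arrival}

The \emph{arrival seniority} of a call is the number of calls that took their
first steps earlier and are active at its first step.
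This notion does not mention tickets.
With the primitives of \cite{Che2026}, it forces them.
Here $\mathsf{MinUpdate}(x)$ replaces a value $v$ by $\min(v,x)$ and returns
nothing.

\begin{proposition}[Tickets are forced]\label{prop:arrival}
Suppose that for every $N$ there is a deterministic, pointer-respecting
implementation of $\Trie_c$ from read, write, CAS, FAI and
$\mathsf{MinUpdate}$ in which a call of arrival seniority $\beta$ makes at most
$f(\beta)$ pointer reads, where $f$ is nondecreasing and independent of $N$.
Then $f$ satisfies~\eqref{eq:functional}, and hence the conclusions of
Corollaries~\ref{cor:power-lower} and~\ref{cor:log-lower} for their respective
costs.
\end{proposition}

\begin{proof}
Fix $J$ and $F$ with $f(J)\le F$, and choose $m\ge N_0(c,J,F)$ with
$m/2-1>\mu(f(1)+1)$.
The first step of process $a$ in the call $\Append(a)$ is a fixed operation on
a fixed object.
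If $N\ge5m^2$, some $m$ of these steps have the same type and access either one
common object or $m$ distinct objects.

Suppose they are FAI steps on a common object.
These $m$ calls are then ticketed, and their seniority is their arrival
seniority.
The proof of Theorem~\ref{thm:lower} uses only one such call per process, so it
applies to them.

In every other case, we schedule some of these first steps so that at least
$m/2-1$ of them are \emph{movable}.
A step is movable if it can be moved to the first or second place without
changing any response or the resulting memory.
Reads, minimum updates, and steps on distinct objects commute.
Among writes to one object, all but the last are movable.
For CAS steps on one object, either half of them leave its initial value
unchanged, and we schedule just those, or half of them would change it.
In the latter case we schedule those; the first succeeds, and the rest fail and
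are movable.

Now run the calls with movable steps in rounds.
Each behaves as in an execution in which its arrival seniority is at most $1$,
so each returns after at most $f(1)$ pointer reads.
Counting the first steps as a round, every trail has at most $f(1)+1$ reads.
Yet the longest returned position has at least $m/2-1>\mu(f(1)+1)$ letters, a
contradiction.
\end{proof}

\section{Assumptions and limitations}\label{sec:limits}

\paragraph{Upper bounds.}
\alg treats a set or a log as one register value, and we do not bound its space
or its local computation.
It needs batches that can be discarded.
It is therefore not a replacement for \textsc{SeniorLock} on thunks with
irrevocable effects.

\paragraph{Lower bounds.}
They concern a given linked structure whose pointers cannot be guessed.
They limit what follows from batch cost alone, and a particular object with the
same batch cost may be easier.
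Tightness means that no little-$o$ improvement is possible;
Corollary~\ref{cor:power-lower} does not claim its inequality at every $\beta$.

\paragraph{Other keys.}
The general definition in \cite{Che2026} allows any totally ordered keys, fixed
by any designated step.
We treat FAI tickets drawn at any point, and first-step order under the
primitives of that paper.
Proposition~\ref{prop:named} shows that some restriction is necessary.
We leave open whether another choice of keys avoids the square root with those
primitives.

\section{Comparison and related work}\label{sec:related}

Che \cite{Che2026} defines retrospective wait-freedom, proves the linear bound
for thunks, and shows that its service term is tight for that algorithm.
That paper also observes that known point-contention bounds do not imply
retrospective ones.
Hadzilacos, Thiessen, and Toueg \cite{HTT2024,HTT2026} use FAI tickets with
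generalized CAS, and obtain a linear bound of the same kind for atomic state
transitions.
Both constructions apply one operation at a time.
We know of no published result on how batch cost translates into a
retrospective bound, or of a published separation from point contention that
allows FAI and minimum update.

Applying announced operations to a private version and installing the result is
due to Herlihy \cite{Herlihy1993}.
Group update \cite{ADT1995}, flat combining \cite{HIST2010}, and the
construction of Fatourou and Kallimanis \cite{FK2011} develop combining
further.
Our publication tree is not new.
It joins double refresh \cite{ADT1995,Jayanti2002} to the unbalanced tree of
Bentley and Yao \cite{BY1976}, as Hendler and Khait do for max registers
\cite{HK2014}.
Proposition~\ref{prop:point} is a routine use of these ideas and serves as the
baseline.
Letting an older request discard younger work recalls wound-wait
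\cite{RSL1978}.
The new part of the algorithm is the pair of caps, with its analysis.

Jayanti's logarithmic lower bound for universal constructions
\cite{Jayanti1998} also schedules processes in rounds, and limiting a chain of
dependent reads to one per round is standard.
On $\Trie_c$ with our two cost functions, rounds alone give a bound of order
$c(\beta)$.
The increase comes from seniors whose identities are chosen after the work that
they invalidate.
Functional square roots of the exponential were studied by Kneser
\cite{Kneser1950}, and they also arise in circuit lower bounds \cite{MVW1999}.

\section{Conclusion}

With unbounded registers and nondestructive batches, combining improves the
linear retrospective bound to $\beta^{\sqrt\gamma}$ for batch cost $k^\gamma$,
and to the half-logarithm for logarithmic batch cost.
Deterministic, pointer-respecting constructions with FAI tickets cannot do
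better in general.
The gap to point contention arises because a call can fix its own bound with an
anonymous step, and every later call must honor that bound without knowing who
holds it.

\appendix

\section{Half-logarithm details}\label{app:half}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
The three clauses agree at $\frac12$ and $1$, so $g$ is continuous, increasing,
and piecewise smooth.
Each induction below is on the number of logarithms needed to reach $[0,1]$.

For $x\le\frac12$, $g(g(x))=g(x+\frac12)=e^x$.
For $\frac12\le x\le1$, $g(g(x))=\exp g(x-\frac12)=e^x$.
For $x\ge1$, $g(g(x))=\exp g(g(\ln x))=e^x$ by induction.
Hence $h(h(x))=\ln x$ and $h(x)=g(\ln x)$ for $x\ge1$.

On $[0,1]$ we have $g(x)\ge x+\frac12$.
By induction, $g(x)\ge\sqrt e\,x\ge x+\frac12$ for $x\ge1$.
In particular $h(x)\ge\ln x$.
Applying the recursion twice more gives $g(x)\ge x^{\sqrt e}$ for $x\ge e$ and
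$g(x)\ge\exp((\ln x)^{\sqrt e})$ for $x\ge e^e$.
Thus $g(x)\ge x^3$ for large $x$.

Away from the breakpoints, $g'\ge1$ on $[0,1]$, and
$g'(x)=g'(\ln x)\,g(x)/x$ for $x>1$.
By induction $g'\ge1$ throughout, so $g'(x)\ge g(x)/x$ for $x>1$.
Therefore $g(x)/x$ is nondecreasing on $[1,\infty)$, which gives
$h(2x)\le2h(x)$ for $x\ge\sqrt e$.
Also $g'(x)\ge x^2$ for large $x$.
For large $x$ it follows that
\[
  \ln g(x)-\ln g(x/2)=g(\ln x)-g(\ln x-\ln2)
  \ge(\ln2)\ln^2(x/2)\ge2\ln x .
  \qedhere
\]
\end{proof}

\end{document}
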